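# Distributed Nested Optimization via Tabulated Taylor Models: $\tilde\Theta(\epsilon^{-7/4})$ Evaluations for a Fixed Scenario Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested problem of Anderson and Martínez, in which a nonconvex outer objective is the expected value of a strongly convex, single-resource allocation problem. The local costs have Lipschitz Hessians in the outer variable only. For a fixed finite set of demand scenarios, we determine up to logarithmic factors how many local derivative evaluations are needed to find an $\epsilon$-stationary point. First, we give an algorithm that uses $O(\epsilon^{-7/4})$ evaluations per agent, for any dimension and any number of agents. It minimizes a nonconvex model globally at each iteration, and this arithmetic is not counted. Second, we prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-7/4})$ evaluations, already with one scenario, polylogarithmically many agents and polynomial dimension. Thus the $\epsilon^{-2}$ rate of gradient descent can be beaten in this model, while the $\epsilon^{-3/2}$ rate of cubic regularization cannot be reached. With Lipschitz outer derivatives of order $q\ge2$, and access to them, the optimal exponent is $(3q+1)/(2q)$.

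## 1. Introduction

*Motivation.* A network operator often sets a shared parameter, such as an incentive, before agents divide an uncertain demand among themselves. Anderson and Martínez [1] modeled this as a nested problem and proposed a cubic-regularized Newton method, DiSCRN, for it. Their assumptions treat the two variables differently. Each cost has a Lipschitz Hessian in the shared parameter, but its curvature in the agent's own allocation is only bounded above and below. This suits costs whose curvature changes abruptly between operating regimes. It also leaves the outer objective without the Lipschitz Hessian on which the theory of cubic regularization rests. No rate is given in [1], and we ask how much second-order information can achieve under these assumptions.

*Literature Review.* For functions with Lipschitz Hessian, cubic regularization finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ evaluations [2]. This rate and its higher-order analogues [3] are optimal, as is the rate $\epsilon^{-2}$ when only the gradient is Lipschitz [4]. See [5,6] for stochastic versions and [7,8] for network implementations. Recent cubic methods for bilevel and minimax problems [9,10,11] use joint smoothness in the inner and outer variables. Composite methods [12] tolerate a less regular term, but treat it as known and free to evaluate. The exponent $7/4$ also occurs for gradient methods on objectives with Lipschitz Hessian [13,14]. In our setting Hessians are available, but that regularity is missing.

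Our algorithm searches a grid by function value and finishes with gradient descent. This idea is due to Vavasis [15] in low dimension; see [16] for later developments, and [17] for exhaustive search with values accurate to $\epsilon^{3/2}$. Our lower bound draws on the chains of [4], on hidden random paths with a clock coordinate from local search [18,19], and on the Fenchel-type penalties of lifted neural networks [20]. It also uses the standard way of sharing a secret as a sum modulo two. We know of no earlier tight bound for the model of [1].

*Statement of Contributions.* We first observe that the update of [1] can take order $\epsilon^{-2}$ iterations. We then prove two results for a fixed finite scenario set.

1. Each agent can tabulate outer Taylor polynomials along its own scalar allocation. This yields an $\epsilon$-stationary point, which is also an approximate local minimizer, after $O(\epsilon^{-3/2})$ outer iterations and $O(\epsilon^{-7/4})$ evaluations per agent (Theorem 1). Arithmetic and communication are not counted.
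2. No randomized algorithm improves the exponent $7/4$, even with free computation and communication (Theorem 2). The hard instances have polylogarithmically many agents. They hide a narrow descending valley whose course is a secret shared among the local costs.

Both results are proved for every order $q\ge2$ of outer smoothness. For an unknown demand distribution on a bounded interval, we also obtain an $O(\epsilon^{-9/4})$ bound, which we do not claim to be tight.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\mathbf 1$ for the all-ones vector. A point $x$ is *$\epsilon$-stationary* for $F$ if $\|\nabla F(x)\|\le\epsilon$. Tildes hide powers of $\log(1/\epsilon)$, and "smooth" means $C^\infty$.

We will repeatedly invert the Moreau envelope. Let $\varphi:\mathbb R\to\mathbb R$ be smooth with $|\varphi''|\le\alpha/2$. Then $u\mapsto u-\varphi'(u)/\alpha$ is an increasing diffeomorphism of $\mathbb R$. Define $\varphi^\sharp$, *with parameter $\alpha$*, by
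$$\varphi^\sharp\big(u-\varphi'(u)/\alpha\big)=\varphi(u)-\varphi'(u)^2/(2\alpha).$$

**Proposition 1** ***(Inverse Envelope).***

1. $(\varphi^\sharp)'(u-\varphi'(u)/\alpha)=\varphi'(u)$, and $-\alpha/3\le(\varphi^\sharp)''\le\alpha$.
2. $\min_p\{\frac\alpha2(p-u)^2+\varphi^\sharp(p)\}=\varphi(u)$.
3. If $\varphi$ vanishes near both ends of an interval, then so does $\varphi^\sharp$. On that interval, $\varphi^\sharp$ is determined by the restriction of $\varphi$.

*Proof.* Differentiating the definition gives the first identity. Differentiating again gives $(\varphi^\sharp)''=\varphi''/(1-\varphi''/\alpha)$ at corresponding points. The function minimized in item 2 is therefore strongly convex, and its derivative vanishes at $p=u-\varphi'(u)/\alpha$. For item 3, the diffeomorphism is the identity near both ends, so it maps the interval onto itself. ∎

## 3. Problem Formulation

Agent $i\in\{1,\dots,n\}$ has a $C^2$ cost $f_i:\mathbb R^d\times\mathbb R\to\mathbb R$. The outer and inner problems are
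$$\mathcal P1:\quad\min_{x\in\mathbb R^d}\ F(x)=\mathbb E_{\chi\sim\mathcal D}[F_\chi(x)],$$
$$\mathcal P2:\quad F_\chi(x)=\min\Big\{\frac1n\sum_{i=1}^nf_i(x,p_i)\ :\ \frac1n\sum_{i=1}^np_i=\chi\Big\}.$$
These are the problems of [1], with cost and demand divided by $n$. The minimizer of $\mathcal P2$ is denoted $p^\star(x,\chi)$. Except in Corollary 1, $\mathcal D$ is a known distribution on $S$ demands, which we call *scenarios*.

Fix an integer $q\ge2$ and put
$$\nu=\frac{3q+1}{2q}.$$

**Assumption 1** ***(Inner Curvature).*** $0<\omega\le\partial_p^2f_i\le\theta$.

**Assumption 2** ***(Outer Smoothness).*** $\|\nabla_x^2f_i\|\le l$, and $\nabla_x^qf_i$ exists and is $\rho$-Lipschitz in $x$.

**Assumption 3** ***(Interconnection).*** $\nabla_xf_i$ and $\nabla_x^2f_i$ are Lipschitz in $p$, with constants $\psi_g$ and $\psi_H$.

**Assumption 4** ***(Initialization).*** $F(0)-\inf F\le\Delta$, $|\partial_pf_i(0,0)|\le1$, and all demands lie in $[-1,1]$.

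For $q=2$, the first three are Assumptions 1, 2 and 4 of [1], stated agent by agent. The variance assumption of [1] holds trivially for our hard instances, which have one scenario.

In one *evaluation*, an agent chooses $(x,p)$ and obtains $f_i$, $\partial_pf_i$ and $\nabla_xf_i,\dots,\nabla_x^qf_i$ at that point. Agents communicate over a connected graph, so they can share data and form exact averages by relaying messages. We count evaluations only.

**Example 1** ***(The Frozen Hessian Gives No Speedup).*** Let $\varphi$ be smooth with $|\varphi''|\le1/2$, and take $\alpha=1$. Set $d=1$, $\chi=0$ and
$$f_1(x,p)=\tfrac12(p-x)^2+\varphi^\sharp(p),\qquad f_2(x,p)=f_1(x,-p).$$
The two unconstrained minimizers sum to zero, so $F=\varphi$ by Proposition 1. In particular, Assumptions 1–3 impose no Lipschitz bound on $F''$.

DiSCRN builds its cubic model from $\nabla_x^2f_i$ with the allocation held fixed, and here that Hessian equals $1$. With exact subproblem solutions, its step therefore has length at most $|F'(x)|$. Take $\varphi(x)=-\frac12\sin(4\epsilon x)$ with $\epsilon\le1/4$. Every step has length at most $2\epsilon$, and $|F'(x)|>\epsilon$ for $|x|<\pi/(12\epsilon)$. Starting from $0$, the method needs at least $1/(8\epsilon^2)$ iterations.

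## 4. Distributed Formulation and Algorithm

In this section, $\epsilon\le1/2$, and constants in $O(\cdot)$ depend only on $q,\omega,\theta,l,\rho,\psi_g,\Delta$.

### 4.1 Inner-Loop Solver

We need bounds on each individual allocation that do not grow with $n$.

**Proposition 2** ***(Sensitivity).*** Under Assumptions 1–3,
$$\|p^\star(x,\chi)-p^\star(x',\chi')\|_\infty\le\big(2\psi_g\|x-x'\|+\theta|\chi-\chi'|\big)/\omega.$$
Moreover, $\nabla F_\chi(x)=\frac1n\sum_i\nabla_xf_i(x,p_i^\star)$ is Lipschitz in $x$ with constant $L_F=l+2\psi_g^2/\omega$, and in $\chi$ with constant $\psi_g\theta/\omega$.

*Proof.* At a solution, all marginal costs equal a common price. Let $p,p'$ be the two solutions and $\lambda,\lambda'$ their prices. Then
$$\lambda'-\lambda=h_i(p_i'-p_i)+e_i,\qquad h_i\in[\omega,\theta],\quad|e_i|\le\psi_g\|x-x'\|.$$
Dividing by $h_i$ and averaging gives $|\lambda'-\lambda|\le\theta|\chi'-\chi|+\psi_g\|x-x'\|$. Substituting this back proves the first claim. The rest follows from the envelope theorem. ∎

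For a feasible $p$, let $g_i=\partial_pf_i(x,p_i)$, let $\bar g$ be their mean, and call $\max_ig_i-\min_ig_i$ the *spread*. We use the Laplacian-gradient iteration of [1] with exact averaging:
$$p_i^+=p_i-(g_i-\bar g)/\theta.\tag{1}$$

**Proposition 3** ***(Contraction and Stopping Criterion).*** Iteration (1) preserves feasibility and multiplies the spread by at most $1-\omega/\theta$. For feasible $p$, the error $\|p-p^\star\|_\infty$ is at most the spread divided by $\omega$.

*Proof.* The increments sum to zero. The mean value theorem gives $g_i^+-\bar g=(1-h_i/\theta)(g_i-\bar g)$ with $h_i\in[\omega,\theta]$, which proves the contraction. Since $p$ and $p^\star$ have the same mean, the optimal price $\lambda$ lies between $\min_ig_i$ and $\max_ig_i$. Finally, $\omega|p_i-p_i^\star|\le|g_i-\lambda|$. ∎

### 4.2 Outer-Loop Tabulated Update

Set
$$r=\Big(\frac{\epsilon}{16\rho}\Big)^{1/q},\qquad\delta=\sqrt{\frac{\epsilon r}{12\theta}},\qquad E=\frac{\epsilon r}{48}.$$
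Choose representative scenarios $\chi^1,\dots,\chi^J$, and assign every scenario to a representative within distance $r$. A maximal $r$-separated subset gives $J\le\min\{S,1+2/r\}$.

At the current point $x$, let $\hat p^j$ be feasible for $\chi^j$ with spread at most $\omega r$. Let $I_{ij}$ be the smallest interval with endpoints in $\delta\mathbb Z$ that contains all points within $(1+(2\psi_g+\theta)/\omega)r$ of $\hat p_i^j$.

Agent $i$ makes one evaluation at each grid point $p\in I_{ij}\cap\delta\mathbb Z$. This gives the degree-$q$ Taylor polynomial $T_i(s,p)$ of $s\mapsto f_i(x+s,p)$. Extend $T_i$ to all $p\in I_{ij}$ by linear interpolation in $p$. With $j$ denoting the representative of $\chi$, define
$$m_\chi(s)=\min\Big\{\frac1n\sum_iT_i(s,p_i):\ p_i\in I_{ij},\ \frac1n\sum_ip_i=\chi\Big\},\qquad m(s)=\mathbb E[m_\chi(s)].$$

**Proposition 4** ***(Model Accuracy).*** If $\|s\|\le r$, then $|m(s)-F(x+s)|\le E$.

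*Proof.* By Propositions 2 and 3, $p^\star(x+s,\chi)$ lies in $\prod_iI_{ij}$. Restricting $\mathcal P2$ to this box therefore does not change its value. On the box, the Taylor error is at most $\rho r^{q+1}/(q+1)!\le\epsilon r/96$. The interpolation error is at most $\theta\delta^2/8=\epsilon r/96$. Uniform error bounds are preserved by minimizing and averaging. ∎

**Tabulated Taylor Algorithm**

1. Start at $x=0$ with $\hat p^j=\chi^j\mathbf 1$.
2. For each $j$, run (1) from the current $\hat p^j$ until the spread is at most $\omega r$.
3. Build and exchange the tables. Compute a common global minimizer $s$ of $m$ over $\|s\|\le r$.
4. If $m(s)\le m(0)-3E$, set $x\leftarrow x+s$ and return to step 2.
5. Use (1) on every scenario to compute $\hat g$ with $\|\hat g-\nabla F(x)\|\le\epsilon/4$. If $\|\hat g\|\le3\epsilon/4$, output $x$. Otherwise set $x\leftarrow x-\eta\hat g/\|\hat g\|$, where $\eta=\min\{\epsilon/(2L_F),r/2\}$, and repeat this step.

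The grid is too coarse to give gradients to accuracy $\epsilon$. Its role is to find a large decrease, or else to certify that step 5 will be short.

**Theorem 1** ***(Upper Bound).*** Under Assumptions 1–4, with $S$ known scenarios, the algorithm returns a point $\hat x$ such that
$$\|\nabla F(\hat x)\|\le\epsilon,\qquad F(x)\ge F(\hat x)-\epsilon r/9\quad\text{whenever }\|x-\hat x\|\le r/2.$$
It executes step 3 at most $1+\Delta/E=O(\epsilon^{-(q+1)/q})$ times. Each agent makes
$$O\big(J\epsilon^{-\nu}+S\epsilon^{-1+1/q}\log(1/\epsilon)\big)=O(S\epsilon^{-\nu})$$
evaluations. The constants do not depend on $n$ or $d$.

*Proof.* By Proposition 4, each move in step 4 lowers $F$ by at least $E$. This bounds the number of outer iterations.

Let $\bar x$ be the point at which step 5 begins. The failed test and Proposition 4 give
$$F(\bar x+s)\ge F(\bar x)-5E\qquad(\|s\|\le r).\tag{2}$$
Each move in step 5 lowers $F$ by at least $\eta\epsilon/2-L_F\eta^2/2\ge\eta\epsilon/4$. If $N$ such moves have been made and $N\eta\le r$, then (2) forces $N\eta\le20E/\epsilon=5r/12$. Since $\eta\le r/2$, induction shows that $N\eta\le5r/12$ throughout.

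Step 5 therefore ends after $O(1+r/\epsilon)$ moves, at an $\epsilon$-stationary point $\hat x$ with $\|\hat x-\bar x\|<r/2$ and $F(\hat x)\le F(\bar x)$. Local minimality follows from (2), because $5E<\epsilon r/9$.

It remains to count evaluations. Step 2 costs $O(J\log(1/\epsilon))$ the first time. Afterwards it costs $O(J)$, since a move raises the spread by at most $2\psi_gr$. The tables cost $O(Jr/\delta)$ per iteration, and hence $O(J/(\epsilon\delta))=O(J\epsilon^{-\nu})$ in total. In step 5, start each inner solve from $\hat p^j+(\chi-\chi^j)\mathbf 1$, whose spread is $O(r)$. Each gradient estimate then costs $O(S\log(1/\epsilon))$. ∎

Step 3 can be expensive. For $q=2$ and one scenario, a minimizing allocation has all but one coordinate on the grid. The step then reduces to $n\cdot O(\epsilon^{-1/4})^{n-1}$ ordinary trust-region subproblems, a polynomial number for fixed $n$.

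**Corollary 1** ***(Unknown Demand Distribution).*** Let Assumptions 1–4 hold with $q=2$, and let $\mathcal D$ be an arbitrary distribution on $[-1,1]$, available through independent samples. Then $O(\epsilon^{-2})$ samples and $O(\epsilon^{-9/4})$ evaluations per agent give an $\epsilon$-stationary point with probability at least $0.9$.

*Proof.* Draw $N$ samples. Their empirical distribution has expected Wasserstein-1 distance at most $N^{-1/2}$ from $\mathcal D$, as one sees by integrating the standard deviation of the empirical distribution function. Round the samples to a grid whose spacing is a small multiple of $\epsilon$, and let $\hat F$ be the resulting objective. By Proposition 2 and Markov's inequality, $N=O(\epsilon^{-2})$ ensures $\sup_x\|\nabla\hat F(x)-\nabla F(x)\|\le\epsilon/100$ with probability at least $0.9$.

Run the algorithm on $\hat F$, for which $S=O(1/\epsilon)$ and $J=O(\epsilon^{-1/2})$. Each move in step 4 lowers the true $F$ by at least $E-\epsilon r/100\ge E/2$, so the counts of Theorem 1 hold up to a constant. The output is $1.01\epsilon$-stationary for $F$. Rescaling $\epsilon$ finishes the proof. ∎

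## 5. Worst-Case Instances

We build an objective with $T$ stages. Each stage contains a narrow valley that crosses about $M$ cells of several one-dimensional tables. Locating the end of the valley requires reading nearly $M$ cells, and a stationary point can be found only after every end has been located.

Let $h$ be a large integer, and set
$$M=4h2^h,\qquad m=\lceil100\log_2M\rceil,\qquad 1\le T\le M^6.$$
In this section, $a\lesssim b$ means $|a|\le h^Cb$ for all large $h$, where $C$ depends only on $q$. All auxiliary functions are smooth. We write $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^m$ and call $y_0$ the *clock*. Stage $k\in\{1,\dots,T\}$ is based at $o_k=20Mk$.

### 5.1 A Path Shared among Tables

Each stage has an independent random path $\gamma^k:\mathbb Z\to\mathbb Z^m$ with $\gamma^k(o_k)=o_k\mathbf 1$. Its coordinates are independent. Every step is $+1$, except that every fourth step during $[o_k,o_k+M]$ may be $-1$.

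To specify these optional steps, divide that period into frames $0,\dots,2^h-1$ of length $4h$. Each frame has $h$ optional steps, indexed by a level $e\in\{0,\dots,h-1\}$. For each coordinate, each level $e$ and each aligned block of $2^e$ frames, draw an independent variable $U$ uniformly from $\{0,\dots,2^e\}$. The level-$e$ step is $-1$ in the first $U$ frames of the block and $+1$ in the others. For integers $j'\ge j$, we then have
$$\gamma_i^k(j)\equiv j\pmod 2,\qquad\gamma_i^k(j+4)\ge\gamma_i^k(j)+2,\qquad\gamma_i^k(j')-\gamma_i^k(j)\ge\tfrac12(j'-j)-2.\tag{3}$$
For $j\ge o_k+M$, the offset $\zeta^k=\gamma^k(j)-j\mathbf 1$ is constant.

**Proposition 5** ***(Unpredictability at Every Scale).*** Measure time from $o_k$, and let $0\le t\le M/2$ and $t<j\le4M$ be integers. Condition on all variables $U$ that govern steps up to time $t+1$. Then the coordinates of $\gamma^k(j)$ are independent, and each takes any given value with probability at most $512h/(j-t)$.

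*Proof.* We may assume $j-t>512h$. The interval $[t+1,\min\{j,M\}]$ has length $\ell\ge(j-t)/16>32h$. It contains at least $\ell/(8h)$ whole frames, and hence an aligned block of $2^e\ge\ell/(32h)$ frames with $e\le h-1$. The level-$e$ variable $U$ of that block is not among those conditioned on. It contributes $-2U$ to the coordinate, independently of all other contributions. ∎

Fix a nondecreasing function $\mathrm{st}$ that vanishes on $(-\infty,0.1]$, with $\mathrm{st}(1-u)=1-\mathrm{st}(u)$ and $\mathrm{st}'\le2$. Put $D^\pm(j)=\gamma^k(j\pm1)-\gamma^k(j)$, and extend the path to real times by
$$\gamma^k(j+u)=\gamma^k(j)+D^+(j)\,\mathrm{st}(u)+D^-(j)\,\mathrm{st}(-u),\qquad|u|\le1.$$
These formulas agree on overlaps. Each coordinate has speed at most $2$, and it stays within $0.7$ of $\gamma_i^k(j)$ when $|u|\le0.6$.

We now store the paths in tables. For each $i\in\{0,\dots,m\}$ and color $c\in\{0,1,2,3\}$, table $(i,c)$ has *cells* $[j-1,j+1]$ with centers $j\equiv c\pmod2$. Each cell has a label $L_{i,c}(j)\in\mathbb F_2^{m(m+4)}$.

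For $i\ge1$, labels with centers within $4M$ of some $o_k$ are independent and uniform. For $j-o_k\in[-2M,4M]$ and $c=j\bmod4$, the clock label is
$$L_{0,c}(j)=\big(0,D^+(j),D^-(j)\big)+\sum_{i=1}^mL_{i,c}\big(\gamma_i^k(j)\big).\tag{4}$$
Here signs are encoded as bits, and the leading zero has $m(m+2)$ *check bits*. All other labels are zero. By (3), different times $j$ use disjoint sets of cells in (4).

A *circuit* with input $y$ consists of gates $z_g=\sigma_g(\ell_g(y,z))$ in $O(1)$ layers, together with an affine output $\ell_{\rm out}(z)$. Each $\ell_g$ is affine in $y$ and in the gates of earlier layers. The number of gates and all coefficients are $\lesssim1$. The functions $\sigma_g,\sigma_g',\sigma_g''$ are bounded by an absolute constant $C_0\ge1$. A circuit can square bounded quantities, and it can multiply them using $4ab=(a+b)^2-(a-b)^2$.

Fix $\beta$ with $\beta=1$ on $(-\infty,1/400]$, $\beta=0$ on $[1/100,\infty)$, and $\beta'<0$ in between. Fix also $\phi$, compactly supported in $(-1,1)$, with $|\phi|\le1$ and $\phi(u)=u$ for $|u|\le0.9$.

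**Proposition 6** ***(Valley Circuit).*** There is a circuit $B$ whose only random parts are *label gates*, one for each table and bit position, of the form
$$\sigma(y_i)=\sum_jL_{i,c}(j)_{\rm bit}\,\phi'(y_i-j).$$
With probability at least $1-2^{-m}$, for every $k$,
$$B(y)=\beta\big(\|\bar y-\gamma^k(y_0)\|^2\big)\qquad\text{whenever }-2M+1<y_0-o_k<4M-1.\tag{5}$$

*Proof.* For each color $c$, we use three periodic gates:

- $\mathrm{res}_c(u)=\sum_{j\equiv c\ (\mathrm{mod}\ 2)}\phi(u-j)$;
- $\mathrm{far}_c(u)\in[0,1]$, which is $0$ within $0.8$ of a cell center and $1$ at distance at least $0.9$ from all centers;
- $\pi_c(u)\ge0$, supported within $0.6$ of $c+4\mathbb Z$, with $\sum_c\pi_c=1$.

For each bit position, add the label gates of color $c$ over $i=0,\dots,m$ and apply $u\mapsto\sin^2(\pi u/2)$. When every $y_i$ is within $0.9$ of a center, this computes the sum of the labels modulo two. Let $\mathrm{chk}_c$ be the sum of the outputs for the check bits. Rescale the other outputs to $\hat D_i^\pm\in[-1,1]$. Define
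$$Z_c=\mathrm{chk}_c+\sum_{i=1}^m\mathrm{far}_c(y_i)+\sum_{i=1}^m\Big(\mathrm{res}_c(y_i)-\hat D_i^+\,\mathrm{st}(\mathrm{res}_c(y_0))-\hat D_i^-\,\mathrm{st}(-\mathrm{res}_c(y_0))\Big)^2,$$
and set $B=\sum_c\pi_c(y_0)\beta(Z_c)$.

Consider a time $j$ in (4) and a tuple of centers $(j_1,\dots,j_m)\ne\gamma^k(j)$. The sum $L_{0,c}(j)+\sum_iL_{i,c}(j_i)$ contains an uncancelled uniform label. Its check bits therefore vanish with probability $2^{-m(m+2)}$. Treating all cells outside the random ranges as one, there are at most $(9MT+1)^{m+1}\le2^{m(m+1)}$ cases. With probability at least $1-2^{-m}$, no wrong tuple passes the check. Assume this event.

Let $\pi_c(y_0)>0$, and let $j\equiv c\pmod4$ satisfy $|y_0-j|\le0.6$. If $\|\bar y-\gamma^k(y_0)\|\le0.1$, then $|y_i-\gamma_i^k(j)|\le0.8$ for all $i\ge1$, and (4) gives $Z_c=\|\bar y-\gamma^k(y_0)\|^2$.

Conversely, suppose $Z_c<1/100$. Then every $y_i$ is within $0.9$ of a center, and the check bits vanish. The centers must be $\gamma^k(j)$, so $\|\bar y-\gamma^k(y_0)\|^2\le Z_c<1/100$. Hence $\beta(Z_c)=\beta(\|\bar y-\gamma^k(y_0)\|^2)$ in every case. Summing over colors proves (5). ∎

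### 5.2 From Circuits to Costs

A *ridge function* is a univariate function of an affine form. By Proposition 1, an agent can supply one ridge function to $F$. We therefore replace each gate by a penalty that is a sum of ridge functions.

Put $\kappa=1/(2C_0)$. For a gate $\sigma$, let $\varphi$ be a primitive of $-\sigma/\kappa$. For a label gate, choose the primitive that vanishes near all cell boundaries; otherwise choose $\varphi(0)=0$. With $\sharp$ taken with parameter $\kappa^{-2}$, define
$$P_\sigma(u,z)=\tfrac12z^2+\varphi^\sharp(u+\kappa z)-\varphi(u).$$
The equation $z=e+\sigma(u+\kappa e)$ has a unique solution $e$, because its right side has slope in $[1/2,3/2]$. Proposition 1 gives
$$\partial_zP_\sigma=e,\qquad\partial_uP_\sigma=-\frac{\sigma(u+\kappa e)-\sigma(u)}{\kappa}=-e\,\sigma'(\tilde u),\qquad|\tilde u-u|\le\kappa|e|.\tag{6}$$
Since $P_\sigma(u,\sigma(u))=0$, integration in $z$ shows that $\frac13(z-\sigma(u))^2\le P_\sigma\le(z-\sigma(u))^2$.

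Now regard the gate values $z$ of $B$ as free variables. For $K\ge1$, put
$$\Pi(y,z)=K\sum_gP_{\sigma_g}\big(\ell_g(y,z),z_g\big),\qquad z_B=\ell_{\rm out}(z).$$

**Proposition 7** ***(Stationarity of the Penalty).*** There is $\Lambda_0\lesssim1$, independent of $K$, with the following property. If $|\lambda|\le1$, $\tau\le1$ and $\|\nabla_z\Pi+\lambda\nabla\ell_{\rm out}\|\le\tau$, then
$$|z_B-B(y)|\le\Lambda_0/K,\qquad\|\nabla_y\Pi-\lambda\nabla B(y)\|\le\Lambda_0(\tau+\lambda^2/K).$$

*Proof.* Let $e_g,\tilde u_g$ be as in (6), and put $\mu_g=-Ke_g$. The hypothesis and (6) give
$$\mu_g=\lambda\frac{\partial\ell_{\rm out}}{\partial z_g}+\sum_{g'}\mu_{g'}\sigma_{g'}'(\tilde u_{g'})\frac{\partial\ell_{g'}}{\partial z_g}+O(\tau),\qquad\nabla_y\Pi=\sum_g\mu_g\sigma_g'(\tilde u_g)\nabla_y\ell_g.$$
Backward induction over the $O(1)$ layers yields $\mu_g\lesssim|\lambda|+\tau$.

Next use $z_g=e_g+\sigma_g(\ell_g+\kappa e_g)$ and induct forward. Every $z_g$ and $\tilde u_g$ differs from the corresponding exact gate output or input by $\lesssim(|\lambda|+\tau)/K$. This proves the first claim.

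Replacing each $\tilde u_g$ by the exact input changes the displayed equations by $\lesssim(|\lambda|+\tau)^2/K\lesssim\tau+\lambda^2/K$. Without error terms, those equations are the chain rule for $\lambda\nabla B$. One more backward induction proves the second claim. ∎

### 5.3 The Objective

Put $\varpi_0=1/200$, $\varpi_1=\varpi_0/(16m)$ and $\varrho=1/(20m)$. Fix the following functions.

- The function $b$ is $0$ on $(-\infty,0.3]$, is $1$ on $[0.7,\infty)$, and is strictly increasing in between. Set $\Psi(u)=\int_0^ub$.
- The function $V$ is supported in $[-1,3]$, with $0\le V\le0.1$ and $|V'|\le1/4$. Also $V'\ge0$ on $(-\infty,2]$ and $V'=1/40$ on $[-1/2,3/2]$. The valley depth is $v(t)=\sum_kV((t-o_k)/M)$.
- The function $\mathrm{tri}$ is even and $20M$-periodic, with $\mathrm{tri}(0)=0$ and $\mathrm{tri}''\lesssim1$. It satisfies $0\le\mathrm{tri}'\le1$ on $[0,10M]$ and $\mathrm{tri}'=1$ on $[\varrho,9M]$.
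- The function $\Omega$ is even and convex, with $\Omega=0$ on $[0,5]$ and $\Omega'=1$ on $[8,\infty)$.
- The function $\Theta$ takes values in $[0,1]$, and equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
- The function $\Xi$ is nondecreasing, constant near $0$ and zero on $[3,\infty)$, with $\Xi'\ge1$ on $[1,2]$.

We take $C_0$ large enough that $v$ is also an admissible gate.

The stages are linked by blocks $w_1,\dots,w_T\in\mathbb R^m$. Write $Y=y/M$ and $W_k=w_k/M$. Draw independent uniform points $W_k^\star\in\{-4,4\}^m$, and define
$$\xi_k=\Theta(\|W_k-W_k^\star\|),\qquad\xi_0=1,\qquad\xi_{T+1}=0,$$
$$\mathrm{key}_k=\Theta\big(|Y_0-20k|/4\big)\,\Theta\big(h^2\|\bar Y-Y_0\mathbf 1-\zeta^k/M\|\big),$$
$$G_k=1-(1-\xi_{k+1})(1-\xi_{k-1}\mathrm{key}_k).$$
Thus $\xi_k$ marks stage $k$ as finished, $\mathrm{key}_k$ detects the end of its valley, and $G_k$ will switch on a pull toward $W_k^\star$. With $N(W)=\sqrt{1+\|W\|^2}$, set
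$$\mathrm{ramp}(u)=\Omega(u-20)+\sum_{k=1}^T\xi_k\big(\Omega(u-20k-20)-\Omega(u-20k)\big),$$
$$R(Y,W)=\mathrm{ramp}(Y_0)+2\varpi_1\sum_{i=1}^m\mathrm{ramp}(Y_i)+\sum_{k=1}^T\Big[A\,\Xi(\|W_k-W_k^\star\|)+\eta(1-G_k)N(W_k)+\eta G_kN(W_k-W_k^\star)\Big].$$
Finally, introduce one more scalar variable $z_v$. With $(-\Psi)^\sharp$ taken with parameter $K$, define
$$\begin{aligned}H(y,z,z_v,w)={}&\Pi(y,z)+KP_v(y_0,z_v)+\Psi(z_B)+(-\Psi)^\sharp(z_B+z_v)\\&+\frac1M\Big(\varpi_0\,\mathrm{tri}(y_0)+\varpi_1\sum_{i=1}^m\mathrm{tri}(y_i)\Big)+R(Y,W).\end{aligned}$$
The parameters $K$, $1/\eta$, $A$ and $1/\tau_0$ are sufficiently large fixed powers of $h$, chosen in that order and independently of $T$. Put $\tau=\tau_0/M$.

**Proposition 8** ***(Regularity).*** We have
$$H=R(Y,W)+\sum_{a=1}^{n_0}\varphi_a\circ\ell_a,$$
where $n_0$, the second derivatives $\varphi_a''$, the values $\varphi_a'(0)$ and the coefficients of the affine forms $\ell_a$ are all $\lesssim1$. The derivatives of $R$ of orders $2,\dots,q+1$ have norm $\lesssim1$. Moreover, $H(0)-\inf H\lesssim T$.

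*Proof.* The ridge representation follows from the definitions and Proposition 1.

The differences of $\Omega$ in $\mathrm{ramp}$ are at most $20$ in absolute value, and $|N(W_k-W_k^\star)-N(W_k)|\le4\sqrt m$. Group the terms of $R$ by $k$, with one extra group for the terms $\Omega(Y_i-20)$. Each group has derivatives $\lesssim1$ of orders $1,\dots,q+1$. Each block $W_k$ occurs in at most three groups, and near any point only $O(m)$ groups vary with $Y$. The bound on $R$ follows because $\sum_k\|u_k\|^j\le\|u\|^j$ for every block vector $u$ and every $j\ge2$.

For the last claim, $\Pi\ge0$ and $\mathrm{tri}\ge0$. Also $\Psi(z_B)+(-\Psi)^\sharp(z_B+z_v)\ge-|z_v|-1$, which is offset up to a constant by $KP_v\ge(z_v-v(y_0))^2/3$. Finally, $R\ge-h^CT$ for some constant $C$, and $H(0)\lesssim T$. ∎

**Proposition 9** ***(Location of Stationary Points).*** Suppose (5) holds. If $\|\nabla H\|\le\tau$, then $\|W_T-W_T^\star\|<1$.

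*Proof.* **The finished stages form an initial segment.** No block has $\|W_j-W_j^\star\|\in[1,2]$. Indeed, the $\Xi$ term would have gradient at least $A$ in $W_j$, which dominates all other terms. So every $\xi_j$ is locally constant and equals $0$ or $1$.

If $G_j=1$ and $\xi_j=0$, then $\nabla_{W_j}R$ is a sum of two outward radial vectors, with norm at least $\eta/2>\tau_0$. This is impossible, so $G_j=1$ implies $\xi_j=1$. In particular, $\xi_{j+1}=1$ implies $\xi_j=1$.

Suppose that $\xi_T=0$, and let $k$ be the first unfinished stage. Then $\mathrm{ramp}(u)=\Omega(u-20k)$. We will show that $\mathrm{key}_k=1$. This gives $G_k=1$, a contradiction.

**Balance of forces.** Define $u$ by $z_B+z_v=u+b(u)/K$, and put $\lambda=b(z_B)-b(u)$. By Proposition 1, $\nabla_zH=\nabla_z\Pi+\lambda\nabla\ell_{\rm out}$. Proposition 7 therefore applies, and $|z_B-B(y)|\le0.01$.

Let $e$ be the quantity in (6) for $P_v$. Stationarity in $z_v$ gives $|Ke-b(u)|\le\tau$. Hence, for some $t_1,t_2$ within $1$ of $y_0$,
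$$|u-z_B-v(t_1)|\le\tau,\qquad K\partial_{y_0}P_v=-\big(b(u)+O(\tau)\big)v'(t_2).\tag{7}$$
Define $\Phi\in\mathbb R^{m+1}$ by
$$\Phi_0=\varpi_0\,\mathrm{tri}'(y_0)+\Omega'(Y_0-20k)-b(u)Mv'(t_2),$$
$$\Phi_i=\varpi_1\big(\mathrm{tri}'(y_i)+2\Omega'(Y_i-20k)\big)\qquad(i\ge1).$$
The keys contribute $\lesssim\eta$ to $\nabla_YR$. By the choice of $\eta$ and $\tau_0$, stationarity in $y$ and Proposition 7 give
$$\|M\lambda\nabla B(y)+\Phi\|_\infty\le\varpi_1/8+\Lambda_0M\lambda^2/K.\tag{8}$$
We claim that
$$\lambda\lesssim1/M,\qquad\|M\lambda\nabla B(y)+\Phi\|_\infty\le\varpi_1/4,\qquad|\Phi_0|\le\varpi_0/2.\tag{9}$$
The second statement follows from the first and (8).

Suppose first that $y_0$ is farther than $1$ from the support of $v$. Then (7) gives $\lambda=O(\tau)$. Since $\|\nabla B\|\lesssim1$, we have $\|M\lambda\nabla B\|_\infty\le\varpi_1/4$, and (9) follows.

Otherwise, (5) holds near $y$ for some stage $k'$. If $B<0.1$ or $B>0.9$, then (7) places $z_B$ and $u$ on the same constant piece of $b$, so $\lambda=0$. If $B\in[0.1,0.9]$, then $\|\nabla_{\bar y}B\|_\infty\ge c/\sqrt m$ for an absolute constant $c>0$. In that case (8) gives
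$$cM|\lambda|/\sqrt m\le1+\Lambda_0M|\lambda|/K,$$
so $\lambda\lesssim1/M$ by the choice of $K$.

By (5), $\nabla B$ is orthogonal to the tangent $(1,(\gamma^{k'})'(y_0))$. Taking the inner product of $M\lambda\nabla B+\Phi$ with this tangent gives
$$|\Phi_0|\le\varpi_1/4+2m(3\varpi_1+\varpi_1/4)\le\varpi_0/2.$$
This proves (9).

**Position of the clock.** Put $s=y_0-o_k$. We go through the possible values of $s$.

- If $|s|\ge8M$, then $|\Phi_0|\ge1-\varpi_0-1/4$, contradicting (9).
- If $-8M<s\le-\varrho$, then $\Phi_0\le-\varpi_0$. If $3M+1<s<8M$, then $\Phi_0\ge\varpi_0$. Both contradict (9).
- Suppose $|s|<\varrho$. Then $\gamma^k(y_0)=o_k\mathbf 1$ and $v(t_1)\ge0.01$, so $\lambda\le0$ by (7). Since $\beta'\le0$, the term $\lambda\partial_iB$ is zero or has the sign of $y_i-o_k$. If $|y_i-o_k|\ge\varrho$, then $\Phi_i$ has that sign and $|\Phi_i|\ge\varpi_1$, contradicting (9). Hence $\|\bar y-o_k\mathbf 1\|^2\le m\varrho^2\le1/400$. It follows that $B=1$ and $b(u)=1$. Then $\Phi_0\le\varpi_0-1/40=-4\varpi_0$, again contradicting (9).
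- Suppose $\varrho\le s\le M$. Then $\Phi_0=\varpi_0-b(u)/40$, so (9) gives $b(u)\in[0.1,0.3]$. Also $u-z_B\ge0.009$ by (7). Strict monotonicity of $b$ now bounds $|\lambda|$ below by an absolute positive constant, contradicting $\lambda\lesssim1/M$.

Only $M<s\le3M+1$ remains. There, $|\Phi_0|\le\varpi_0/2$ forces $b(u)>0$, and then (7) gives $B>0$. Thus $\|\bar y-\gamma^k(y_0)\|<0.1$, and $|y_i-y_0-\zeta_i^k|\le2$ for every $i\ge1$. For large $h$, this implies $\mathrm{key}_k=1$. ∎

### 5.4 Counting Evaluations

A *query* returns all derivatives of $R$ at one point, including its value, together with the label of one cell. A query *touches* stage $k$ if its point lies in the support of $\mathrm{key}_k$. We count an algorithm's output as a final query.

**Proposition 10** ***(Query Lower Bound).*** There is an absolute constant $c>0$ such that any randomized algorithm making fewer than $cTM/h$ queries outputs a point with $\|W_T-W_T^\star\|<1$ with probability at most $O(M^{-1})$.

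*Proof.* Fix the random seed. Extend the algorithm arbitrarily to all answer sequences, with at most $Q\le M^7$ queries.

**Every stage must be touched.** Fix $k$. Modify $R$ by setting $\xi_j=G_j=0$ and deleting the $\Xi$ term for all $j\ge k$. The modified function does not depend on $W_k^\star,\dots,W_T^\star$. It agrees with $R$ near every point that does not touch stage $k$ and has $\|W_j-W_j^\star\|>3$ for all $j\ge k$.

A ball of radius $3$ contains at most one point of $\{-4,4\}^m$. So the modified run comes within $3$ of one of these hidden points with probability at most $QT2^{-m}$. Outside this event, a true run that never touches stage $k$ coincides with the modified run, and it fails. We take a union bound over $k$.

**Progress in a stage requires many reads.** Fix $k$, and condition on everything except the path and labels of stage $k$. Measure time from $o_k$, and write $\gamma=\gamma^k$. Call a time $j\in\{1,\dots,4M\}$ *opened* once all $m$ cells on the right side of (4) have been read. The *record* is the largest opened time, or $0$ if there is none.

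For each integer $t\in[0,M/2]$, form a decoy instance. Replace the clock labels at times after $t$ by independent uniform labels, and replace $\mathrm{key}_k$ by zero. In both the true and the decoy instance, stop at the first query that opens a time after $t$ or touches stage $k$, before its answer is given.

The two stopped runs have the same joint law with $\gamma$. To see this, condition on $\gamma$. The groups of $m+1$ labels in (4) are independent, and every proper subset of a group is independent and uniform. Before the stop, no group after time $t$ has been read completely, and the answers about $R$ agree.

The decoy run depends on $\gamma$ only through times up to $t+1$. Fix $j>t$ and a query number $N\le Q$. Among the first $N$ queries, let $n_i$ count the stage-$k$ cells read in coordinate $i$ whose centers lie within $j-t$ of $\gamma_i(t)$. Condition on the decoy labels and on the variables in Proposition 5. The probability that these queries open $j$ is at most
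$$\prod_{i=1}^m\frac{512h\,n_i}{j-t}\le\Big(\frac{512h\sum_in_i}{m(j-t)}\Big)^m.$$
Since $m\ge h$, this is at most $2^{-m}$ whenever $\sum_in_i<(j-t)/1024$.

Similarly, touching stage $k$ requires guessing every $\zeta_i^k$ to within $2M/h^2$. By Proposition 5 with $j=M$, a given decoy query does so with probability at most $(O(1/h))^m\le2^{-m}$.

Transfer these bounds to the stopped true runs, and take a union bound over $k,t,j,N$. Except with probability $O(TM^2Q2^{-m})$, the following two statements hold in every stage.

1. The stage is not first touched while its record is at most $M/2$.
2. Before the first touch, a jump of the record from $t\le M/2$ to $j$ requires that at least $(j-t)/1024$ cells have been read in the windows just described.

**Summing the jumps.** In a touched stage, the jumps in statement 2 have total length at least $M/2$. Jumps with lengths in $[\ell,2\ell)$ start at least $\ell$ apart. If one cell lies in the windows of two such jumps, then (3) shows that their starting times differ by at most $12\ell$. So a cell is counted at most $13$ times for each dyadic $\ell$, and $O(h)$ times overall.

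Each touched stage therefore requires $\Omega(M/h)$ reads. Different stages have disjoint cells, and all $T$ stages must be touched. Since $2^{-m}\le M^{-100}$, the exceptional probabilities sum to $O(M^{-1})$. ∎

**Theorem 2** ***(Lower Bound).*** For every integer $q\ge2$, there is a constant $C$ such that the following holds for all sufficiently small $\epsilon$. There is a distribution over instances with $n\le\log^C(1/\epsilon)$ agents, dimension $d\le\epsilon^{-C}$, smooth costs and the single scenario $\chi=0$. The instances satisfy Assumptions 1–4 with
$$\omega=\tfrac12,\qquad\theta=2,\qquad l=\rho=\psi_g=\psi_H=\Delta=1.$$
Any randomized algorithm that makes at most $\epsilon^{-\nu}/\log^C(1/\epsilon)$ evaluations in total returns an $\epsilon$-stationary point with probability at most $1/10$. This holds even if an evaluation returns all derivatives in $(x,p)$.

*Proof.* Use the representation in Proposition 8. Choose a deterministic $\alpha\ge1$, with $\alpha\lesssim1$, such that $|\varphi_a''|\le\alpha/2$ for every $a$ and every choice of labels. Let $\Lambda$ be a sufficiently large fixed power of $h$, and set
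$$\delta=M^{-(q+1)/(q-1)},\qquad T=\lfloor\delta^{-2}/\Lambda\rfloor\le M^6.$$
Write $X=x/(\Lambda\delta)$ for the argument of $H$, and regard $R$ as a function of $X/M$. For each $a\le n_0$, introduce two agents, with costs $f_a(x,p)$ and $f_a(x,-p)$, where
$$f_a(x,p)=\frac12\big(p-\delta\ell_a(X)\big)^2+\frac{\delta^2}{\alpha}\varphi_a^\sharp(p/\delta)+\frac{\delta^2}{\alpha n_0}R(X/M)$$
and $\sharp$ has parameter $\alpha$. The unconstrained minimizers cancel in pairs, so they solve $\mathcal P2$. Proposition 1 gives
$$F(x)=\frac{\delta^2}{\alpha n_0}H(X).$$

We check the assumptions. Proposition 1 gives $\partial_p^2f_a\in[2/3,2]$. The mixed derivative is the constant $-\nabla\ell_a/\Lambda$, and $\nabla_x^2f_a$ does not depend on $p$. By Proposition 8,
$$\|\nabla_x^2f_a\|\lesssim\Lambda^{-2},\qquad\|\nabla_x^{q+1}f_a\|\lesssim\frac{\delta^2}{(\Lambda\delta M)^{q+1}}=\Lambda^{-(q+1)},\qquad F(0)-\inf F\lesssim\delta^2T\le\Lambda^{-1}.$$
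The hidden factors do not depend on $\Lambda$, so a large enough $\Lambda$ makes all these quantities at most $1$. Also $\partial_pf_a(0,0)\lesssim\delta$, which is at most $1$ for large $h$.

The forms $\ell_a$ are deterministic, and so are all $\varphi_a$ except those arising from label gates. By Proposition 1(3), each random $\varphi_a^\sharp$ depends, on any cell, only on the label of that cell. One query in the sense of Proposition 10 therefore simulates one evaluation.

If $\epsilon\le\delta\tau/(\alpha n_0\Lambda)$, then an $\epsilon$-stationary point of $F$ gives a $\tau$-stationary point of $H$. By Propositions 6, 9 and 10, fewer than $cTM/h-1$ evaluations find one with probability $O(M^{-1})$.

Finally, for some constant $C'$,
$$\frac{\delta\tau}{\alpha n_0\Lambda}\ge M^{-2q/(q-1)}h^{-C'},\qquad\frac{cTM}{h}-1\ge M^{(3q+1)/(q-1)}h^{-C'}.$$
Choose the largest $h$ for which $M^{-2q/(q-1)}h^{-C'}\ge\epsilon$. Consecutive values of $M$ differ by a factor of at most $4$, and $h=\Theta(\log(1/\epsilon))$. The second quantity therefore exceeds $\epsilon^{-\nu}/\log^C(1/\epsilon)$ for a suitable $C$. The bounds on $n=2n_0$ and $d\lesssim T$ follow as well. ∎

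## 6. Conclusion

Under the smoothness assumptions of [1], and for a fixed scenario set, the worst-case number of evaluations per agent is $\tilde\Theta(\epsilon^{-7/4})$. The upper bound uses the fact that each agent's irregularity is confined to one scalar, which can be tabulated. The lower bound shows that, with polylogarithmically many agents, this tabulation cannot be improved by more than logarithmic factors.

Three questions remain open:

- Can the exponent $7/4$ be attained with arithmetic polynomial in $n$?
- What is the optimal exponent for a fixed small number of agents?
- What is the optimal exponent for a general bounded demand distribution? Our results place it between $7/4$ and $9/4$.
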